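# Price-Averaged Minimax Rates for the Peak Location in a Response Surface

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical results on locating the peak of a nonparametric response surface require a unique peak with nondegenerate curvature. We determine the cost of dropping both requirements when the error is averaged over linear prices charged for the predictors. The surface is only assumed to be $\beta$-Hölder on $[0,1]^m$, the design is fixed, and the errors are Gaussian. When all predictors are priced, we find the exact minimax rate for every $\beta>0$ and every power $q>0$ of the error. For $\beta>2$, the classical rate $n^{-(\beta-1)/(2\beta+m)}$ survives if and only if $q\le1$. When one predictor is free of charge and $\beta>2$, the worst-case mean error in the other coordinates is at least of order $n^{-(\beta-2+2/\beta)/(2\beta+m)}$. For two predictors this exponent is sharp, and it also governs $L^1$ estimation of the derivative of $\max_z g(s,z)$.

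**Key Words:** Minimax lower bound, peak location, fixed design, local least squares, confidence region, maximum function

## 1. Introduction

A response surface is often fitted in order to find the predictor levels at which the response is largest. Facer and Müller (2003), extending Müller (1985), studied the maximizer of a kernel estimate with $m$ predictors and a fixed design. They gave a normal limit and confidence ellipsoids at the rate $n^{-(\beta-1)/(2\beta+m)}$, where $\beta$ is one more than the order of their kernel. Their peak must be unique and interior, and its Hessian must be invertible. These conditions are hard to confirm from data. Indeed, both Hessian estimates reported for their AIDS incidence example are indefinite.

For $\beta$-Hölder surfaces that are strongly concave, with $\beta\ge2$ and a random design, this rate is minimax (Tsybakov, 1990). Akhavan et al. (2024) traced its dependence on the curvature. Two-stage methods (Belitser et al., 2012) and Bayesian methods (Yoo and Ghosal, 2019) also assume a nondegenerate peak. Under smoothness alone, Paquier et al. (2026) found the exact rate for the *response* lost by using an estimated peak. No such result is possible for the *location*, because two distant peaks may be almost tied.

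We ask how much such examples matter on average. Cost-effectiveness, one of the motivations of Facer and Müller, suggests how to average. If the predictors have unit prices $p$, the quantity to maximize is $g(x)-p^Tx$. We integrate the location error over $p$, and then take the worst case over all smooth $g$. Ties, flat ridges and boundary peaks are all allowed.

With Gaussian errors, we obtain three results.

1. Suppose all predictors are priced. For $\beta\ge2$, the rate of Facer and Müller holds for mean absolute error, with no condition on the peak and no logarithmic loss. For $\beta>2$ it fails for every higher power of the error. We give the exact rate for all powers and all $\beta>0$.
2. Suppose one predictor is free and $\beta>2$. Then even the mean absolute error of the priced coordinates is polynomially worse, for every fixed design and every estimator. In the lower bound, $\beta-1$ is replaced by $\beta-2+2/\beta$.
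3. For two predictors the new exponent is sharp. This follows from a stability inequality, with optimal exponent, for the maximum of a smooth surface over one coordinate.

The closest earlier tool is due to Suggala and Netrapalli (2020), who showed that a randomly tilted optimizer is stable under Lipschitz perturbations. With the uniform rates of Stone (1982), their inequality gives the mean absolute error bound in item 1 up to a logarithmic factor. It requires every coordinate to be tilted, and item 2 shows that this requirement is essential. To our knowledge, the exact price-averaged rates and the exponent in items 2 and 3 are new.

Section 2 gives the model and three perturbation lemmas. Section 3 contains the main theorems. Section 4 applies them to confidence regions and to the trend in peak size, and section 5 lists what remains open. All proofs are in the Appendix.

## 2. Preliminaries

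We observe
$$y_i=g(x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
at nonrandom points $x_i\in\mathcal X=[0,1]^m$. Fix $\beta,L,\sigma>0$, and let $k$ be the largest integer strictly below $\beta$. We assume throughout:

**(C1)** The $\epsilon_i$ are independent $\mathcal N(0,\sigma^2)$.

**(C2)** $g\in\mathcal H=\mathcal H(\beta,L)$. That is, all partial derivatives $g^{(\nu)}$ with $|\nu|\le k$ are bounded by $L$, and $|g^{(\nu)}(x)-g^{(\nu)}(x')|\le L\|x-x'\|^{\beta-k}$ for $|\nu|=k$.

The lower bounds hold for all designs. For the upper bounds we use the design condition of Facer and Müller, which regular grids satisfy:

**(C3)** There is a partition $\{A_i\}$ of $\mathcal X$ with $x_i\in A_i$, $\max_i|\mathrm{vol}(A_i)-n^{-1}|=o(n^{-1})$ and $\max_i\operatorname{diam}A_i=O(n^{-1/m})$.

Let the first $\ell$ predictors be priced. For continuous $g$ and $p\in\mathbb R^\ell$, put
$$\varphi_g(p)=\max_{x\in\mathcal X}\Big\{g(x)-\sum_{j\le\ell}p_jx_j\Big\},$$
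and let $\theta_g(p)$ consist of the first $\ell$ coordinates of a maximizer. The function $\varphi_g$ is convex and has subgradient $-\theta_g(p)$. Hence $\theta_g(p)=-\nabla\varphi_g(p)$ is unique for almost every $p$. Remaining ties are broken lexicographically. With $P=[-1,1]^\ell$, the risk of an estimator $\tilde\theta(\cdot)$ is
$$R_q(\tilde\theta,g)=E_g\int_P\|\tilde\theta(p)-\theta_g(p)\|^q\,dp,\qquad q>0.\tag{2.2}$$

Let $\hat g$ be the local least squares estimate of degree $k$ with bandwidth $b$. Its weight function $W\ge0$ is infinitely differentiable, positive at the origin and supported in the unit ball. Our estimator is $\hat\theta=\theta_{\hat g}$, with $b$ equal to one of
$$h=n^{-1/(2\beta+m)},\qquad h_*=(n^{-1}\log n)^{1/(2\beta+m)}.$$
All statistical statements are for sufficiently large $n$. Positive constants $c,C$ do not depend on $n$ or $g$, and those in lower bounds do not depend on the design.

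We need three deterministic lemmas. The first is a standard type of estimate for gradients of convex functions (compare Chazal et al., 2010).

**Lemma 2.1** For continuous $f,g$, we have $\int_P\|\theta_f-\theta_g\|^2dp\le C\|f-g\|_\infty$.

The second is a version of the inequality of Suggala and Netrapalli in which the perturbation may depend on the price. For $\ell=m$ and $r>0$, define
$$\Delta_g(p,x)=\varphi_g(p)-g(x)+p^Tx,$$
$$\omega_g(p,r)=\sup\big\{\|x-\theta_g(p)\|:\ x\in\mathcal X,\ \Delta_g(p,x)\le r\|x-\theta_g(p)\|\big\}.$$

**Lemma 2.2** For $\ell=m$ and continuous $g$, we have $\int_P\omega_g(p,r)\,dp\le2^{m+1}m^2r$.

The third is the well-known $L^1$ contraction property of isotonic regression, written in terms of prices.

**Lemma 2.3** For absolutely continuous $F,G$ on $[0,1]$, we have $\int_{\mathbb R}|\theta_F-\theta_G|\,dp\le\int_0^1|F'-G'|\,ds$.

## 3. Minimax Rates for the Peak Location

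We begin with the case in which every predictor is priced.

**Theorem 3.1** Assume (C1) and (C2), and let $\ell=m\ge1$. Put
$$r_n(q)=\begin{cases}h^{q(\beta-1)},&\beta\ge2,\ 0<q\le1,\\ h^{\beta+q-2},&\beta\ge2,\ 1\le q<2,\\ h_*^{\beta\min(q,2)/2},&\beta<2\ \text{ or }\ q\ge2.\end{cases}$$

(a) For every design and every estimator, $\sup_{g\in\mathcal H}R_q(\tilde\theta,g)\ge c\,r_n(q)$.

(b) Under (C3), $\sup_{g\in\mathcal H}R_q(\hat\theta,g)\le C\,r_n(q)$, with $b=h$ in the first two cases and $b=h_*$ in the third.

In particular, no degree of Hölder smoothness brings the worst-case root mean square error down to $n^{-1/4}$.

Now leave the last predictor free. Its level is still optimized, but the loss (2.2) ignores it. The rates have the same form as before, with the length $h$ replaced by a shorter length $t$.

**Theorem 3.2** Assume (C1) and (C2), and let $m\ge2$, $\ell=m-1$ and $\beta>2$. Put $t=h^{2-2/\beta}$ and
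$$\bar r_n(q)=\begin{cases}(h^\beta/t)^q,&0<q\le1,\\ h^\beta t^{q-2},&1\le q\le2.\end{cases}$$

(a) For every design and every estimator, $\sup_{g\in\mathcal H}R_q(\tilde\theta,g)\ge c\,\bar r_n(q)$.

(b) If $m=2$, (C3) holds and $b=h_*$, then $\sup_{g\in\mathcal H}R_q(\hat\theta,g)\le C_\gamma n^\gamma\bar r_n(q)$ for every $\gamma>0$.

The example behind (a) is easy to describe for $m=2$. Write $x=(s,z)$, with $z$ free, and put $\rho=h^{1-2/\beta}$. The surface
$$-\rho^\beta\sin^2\{\pi(s/\rho-z)\}$$
has bounded Hölder norm and about $1/\rho$ parallel ridges. It is just deep enough to keep the peak near a ridge under undetectable perturbations, which have height $h^\beta$ and width $h$. Along a ridge, $z$ moves $1/\rho$ times as fast as $s$. A perturbation of width $h$ therefore acts on $s$ as if its width were $\rho h=t$.

Part (b) says that, for two predictors, no surface is worse by a power of $n$. It rests on the following deterministic result. We call $G(s)=\max_{0\le z\le1}g(s,z)$ the *profile* of $g$.

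**Theorem 3.3** Let $m=2$, $\beta>2$ and $\gamma>0$. If $f,g\in\mathcal H(\beta,L)$ are distinct and have profiles $F,G$, then
$$\int_0^1|F'-G'|\,ds\le C(\beta,L,\gamma)\,\|f-g\|_\infty^{\,1-2/\beta+2/\beta^2-\gamma}.\tag{3.1}$$
The number $1-2/\beta+2/\beta^2$ cannot be increased.

This exponent lies strictly between two familiar ones. Semiconvexity of the profiles gives $1/2$, and interpolation would give $1-1/\beta$ if the profiles were themselves $\beta$-Hölder.

## 4. Application: Confidence Regions and the Trend in Peak Size

### 4.1 Confidence Regions Without a Hessian

Let $\ell=m$ and $b=h$. In the spirit of Box and Hunter (1954), we invert a test of optimality and define
$$\hat{\mathcal C}(p)=\big\{x\in\mathcal X:\ \Delta_{\hat g}(p,x)\le c_\alpha h^{\beta-1}\|x-\hat\theta(p)\|\big\}.$$
Call a family of regions *honest* if it covers $\theta_g(p)$ with probability at least $1-\alpha$, for each $g\in\mathcal H$ and each $p\in P$. This includes $p=0$, the ordinary peak.

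**Corollary 4.1** Assume (C1) and (C2), and let $\ell=m$, $\beta\ge2$ and $0<\alpha<1/2$.

(a) Under (C3), the regions $\hat{\mathcal C}(p)$ are honest if $c_\alpha$ is a large enough constant. For every data set, $\int_P\operatorname{diam}\hat{\mathcal C}(p)\,dp\le Ch^{\beta-1}$.

(b) For every design, every honest family satisfies $\sup_{g\in\mathcal H}E_g\int_P\operatorname{diam}\mathcal C(p)\,dp\ge ch^{\beta-1}$.

On average over prices, these regions are of the same order of size as the ellipsoids of Facer and Müller. The constant $c_\alpha$ depends on $L$ and $\sigma$, and we have not optimized it.

### 4.2 The Trend in Peak Size for Two Predictors

In the AIDS example the predictors are calendar time $s$ and age $z$. The profile $G(s)$ is the incidence in the worst affected age group, and $G'(s)$ is its trend. Estimating this trend involves no prices.

**Corollary 4.2** Assume (C1) and (C2), and let $m=2$ and $\beta>2$. With the infimum taken over all fixed designs and all estimators $\tilde D$,
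$$\inf\ \sup_{g\in\mathcal H}E_g\int_0^1|\tilde D(s)-G'(s)|\,ds=n^{-\frac{\beta^2-2\beta+2}{2\beta(\beta+1)}+o(1)}.$$

Thus $G'$ is polynomially harder to estimate than $\partial g/\partial s$, although it equals this derivative at a maximizing age for almost every $s$. The table gives the minimax rates for two predictors, up to factors $n^{o(1)}$.

| Problem | $\beta=3$ | $\beta=4$ |
|---|---|---|
| Both predictors priced, mean absolute error | $n^{-1/4}$ | $n^{-3/10}$ |
| One predictor free, mean absolute error; also the trend | $n^{-5/24}$ | $n^{-1/4}$ |
| Either pricing, root mean square error | $n^{-3/16}$ | $n^{-1/5}$ |

## 5. Concluding Remarks

For $\beta>2$, the results show how far averaging over prices can replace conditions on the peak. It does so completely for mean absolute error when all predictors are priced. A higher power of the error, or a single free predictor, costs a power of $n$.

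We have not proved a matching upper bound in Theorem 3.2 for $m>2$, and we have not determined the rate with several free predictors. The ridges in that theorem are placed after the design has been fixed, so the proof does not cover sequential designs.

## Appendix

Subsection A.1 proves the lemmas of section 2. Subsection A.2 treats the smoother and Theorem 3.1(b), and A.3 contains the lower bounds. Subsection A.4 proves Theorems 3.3 and 3.2(b), and A.5 proves the corollaries.

### A.1 Proofs of the Perturbation Lemmas

**Proof of Lemma 2.1.** Let $\eta=\|f-g\|_\infty$, and regard $v=\varphi_f-\varphi_g$ as a function of one coordinate of $p$. Then $|v|\le\eta$. Also $v'$ is the difference of two monotone functions with values in $[-1,0]$. Therefore
$$\int_{-1}^1(v')^2=[vv']_{-1}^1-\int v\,dv'\le4\eta.$$
Integrate over the other coordinates and sum over the $\ell$ directions. □

**Proof of Lemma 2.2.** Let $\tau=2\sqrt m\,r$, and with unit vectors $\mathbf e_j$ put
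$$D_j(p)=\varphi_g(p+\tau\mathbf e_j)+\varphi_g(p-\tau\mathbf e_j)-2\varphi_g(p)\ge0.$$
Write $\theta=\theta_g(p)$, and suppose that $\Delta_g(p,x)\le r\|x-\theta\|$. Choose $j$ with $|x_j-\theta_j|\ge\|x-\theta\|/\sqrt m$. Using $x$ as a candidate in one of the two shifted maxima and $\theta$ in the other gives
$$D_j(p)\ge\tau|x_j-\theta_j|-\Delta_g(p,x)\ge r\|x-\theta\|.$$
Hence $\omega_g(p,r)\le r^{-1}\sum_jD_j(p)$. The slope of $\varphi_g$ in $p_j$ increases by at most 1 in total, so $\int_{\mathbb R}D_j\,dp_j\le\tau^2$. Integration over the other coordinates gives the claim. □

**Proof of Lemma 2.3.** We use the argument of Crandall and Tartar (1980). Let $H'=\max(F',G')$. Since $H-F$ is nondecreasing, $\theta_H\ge\theta_F$ whenever $\theta_H$ is unique. The function $\varphi_H-\varphi_F$ tends to $(H-F)(0)$ as $p\to\infty$, and to $(H-F)(1)$ as $p\to-\infty$. Thus $\int(\theta_H-\theta_F)\,dp=\int(H'-F')\,ds$. The same holds with $G$ in place of $F$, so
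$$\int|\theta_F-\theta_G|\,dp\le\int(2H'-F'-G')\,ds=\int|F'-G'|\,ds.\qquad\square$$

### A.2 The Smoother and the Upper Bound in Theorem 3.1

The next lemma collects routine bounds of the kind found in Stone (1982).

**Lemma A.1** Assume (C1)–(C3), and write $u=\hat g-g$.

(a) Let $b=h$, $\beta\ge2$ and $0<a<1$. Define
$$\xi(x)=\sup_{x'\ne x}\frac{|u(x')-u(x)|}{h^\beta\min\{\|x'-x\|/h,\ (\|x'-x\|/h)^a\}}.$$
Then $\sup_xE\,\xi(x)^4\le C$.

(b) Let $b=h_*$. With probability at least $1-1/n$, we have $\|u\|_\infty\le Ch_*^\beta$ and $\hat g\in\mathcal H(\beta,C)$.

**Proof.** Let $U$ be the vector of monomials of degree at most $k$, and put $v_i=(x_i-x)/b$. Then $\hat g(x)=\sum_iw_i(x)y_i$, where
$$w_i(x)=\frac{U(0)^TB(x)^{-1}U(v_i)W(v_i)}{nb^m},\qquad B(x)=\frac1{nb^m}\sum_i(UU^TW)(v_i).$$
By (C3), $B(x)$ is uniformly within $o(1)$ of the integral of $UU^TW$ over $(\mathcal X-x)/b$. This set contains an orthant of the unit ball, so $B(x)^{-1}$ is bounded. Each ball of radius $b$ contains $O(nb^m)$ design points. Differentiation therefore gives $|w_i^{(\nu)}(x)|\le C_\nu/(nb^{m+|\nu|})$, and this derivative vanishes unless $\|x_i-x\|\le b$.

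The smoother reproduces polynomials of degree $k$. If $T$ is the Taylor polynomial of $g$ at $x$, it follows that for every fixed $\nu$,
$$(E\hat g)^{(\nu)}(x)=T^{(\nu)}(x)+O(b^{\beta-|\nu|}).\tag{A.1}$$

The variables $V_\nu(x)=(nb^m)^{1/2}b^{|\nu|}(\hat g-E\hat g)^{(\nu)}(x)$ are centered normal with bounded variance. Divide $\mathcal X$ into equal cubes $Q$ of side between $b$ and $2b$, and put $M_Q=\max_{|\nu|\le k+1}\sup_Q|V_\nu|$. By Sobolev's inequality, $M_Q$ is at most a constant times the sum of the averages of $|V_\nu|$ over $Q$, for $|\nu|\le k+1+m$. Hence
$$(EM_Q^N)^{1/N}\le C\sqrt N,\qquad N\ge1.\tag{A.2}$$

For (a), note that $(nh^m)^{-1/2}=h^\beta$. Bound the increment of $u$ by its gradient when $\|x'-x\|\le h$, and by its two values otherwise. This gives
$$\xi(x)\le C\max_Q\,(1+M_Q)\{1+\operatorname{dist}(x,Q)/h\}^{-a}.$$
Take $N\ge4$ with $aN>m$, bound the $N$th power of the maximum by the sum of the $N$th powers, and apply (A.2).

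For (b), Markov's inequality with $N=2\log n$ gives $\max_QM_Q\le C\sqrt{\log n}$ with probability at least $1-1/n$. On this event, (A.1) yields
$$|u^{(\nu)}|\le Cb^{\beta-|\nu|}\quad(|\nu|\le k),\qquad|\hat g^{(\nu)}|\le Cb^{\beta-k-1}\quad(|\nu|=k+1).$$
The first bound and (C2) give the Hölder condition for $\hat g$ at distances above $b$. The second bound gives it at distances below $b$. □

**Proof of Theorem 3.1(b).** For $b=h_*$, Lemmas 2.1 and A.1(b) give
$$R_2(\hat\theta,g)\le Ch_*^\beta.\tag{A.3}$$
This settles the third case, by Jensen's inequality for $q<2$ and by boundedness of $\mathcal X$ for $q>2$.

Now let $\beta\ge2$, $b=h$ and $1\le q<2$, and choose $0<a<2-q$. Write $\theta=\theta_g(p)$, $d=\|\hat\theta(p)-\theta\|$ and $\xi=\xi(\theta)$. The point $\theta$ is nonrandom, so Lemmas A.1(a) and 2.2 give, for all $r>0$,
$$E\int_P\omega_g(p,\xi r)\,dp\le C\sum_{j\ge1}j^{-4}\int_P\omega_g(p,jr)\,dp\le Cr.\tag{A.4}$$
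By the optimality of $\hat\theta$,
$$\Delta_g(p,\hat\theta)\le u(\hat\theta)-u(\theta)\le\xi h^\beta\min\{d/h,(d/h)^a\}.$$
Thus $d\le\omega_g(p,\xi h^{\beta-1})$ always. If $d\ge2^ih$ with $i\ge0$, then also $d\le\omega_g(p,\xi h^{\beta-1}2^{-i(1-a)})$. Splitting according to the size of $d$ and using (A.4), we get
$$E\int_Pd^q\,dp\le Ch^{q-1}h^{\beta-1}\Big(1+\sum_{i\ge0}2^{i(q-1)-i(1-a)}\Big)\le Ch^{\beta+q-2}.$$
The case $q<1$ follows from $q=1$ by Jensen's inequality. □

### A.3 Lower Bounds

We combine Assouad's method with a second moment bound for mixtures. Both devices are standard (see Tsybakov, 2009).

**Lemma A.2** Let $\bar g$ and $u^\pm_{j\mu}$, for $j\le J$ and $\mu\le M$, be functions on $\mathcal X$. Consider all surfaces $g=\bar g+\sum_ju^{\iota_j}_{j\mu_j}$ with signs $\iota_j$ and indices $\mu_j$. Assume:

(i) All these surfaces belong to $\mathcal H$, and $u^\iota_{j\mu}u^\iota_{j\mu'}=0$ for $\mu\ne\mu'$.

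(ii) $\sum_{j,\iota,\mu}\sum_iu^\iota_{j\mu}(x_i)^2\le\frac14\sigma^2JM\log(1+M/16)$.

(iii) There are disjoint sets $P_j\subset P$ of volume $v$, and sets $S_j^+(p)$, $S_j^-(p)$ at distance at least $\delta$, such that $\theta_g(p)\in S_j^{\iota_j}(p)$ for all these surfaces and all $p\in P_j$.

Then every estimator satisfies $\sup_{g\in\mathcal H}R_q(\tilde\theta,g)\ge\frac14Jv(\delta/2)^q$.

**Proof.** Draw the pairs $(\iota_j,\mu_j)$ independently and uniformly. Put $T=\log(1+M/16)$, and call a perturbation $u$ heavy if $\sum_iu(x_i)^2>\sigma^2T$. Let $\pi_j^\iota$ be the fraction of heavy ones among $u^\iota_{j1},\dots,u^\iota_{jM}$. By (ii), the average of the $\pi_j^\iota$ is at most $1/8$.

Fix $j$, condition on all other pairs, and subtract the known part of $g$ from the data. For a given sign, the $M$ likelihood ratios with respect to pure noise are independent under pure noise, by (i). They have mean 1, and those that are not heavy have variance at most $e^T-1=M/16$. The mixture for sign $\iota$ is therefore within total variation distance $\pi_j^\iota+1/8$ of pure noise. So the distances $\mathrm{TV}_j$ between the two mixtures have average at most $1/2$.

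Any guess of $\iota_j$ errs with probability at least $(1-\mathrm{TV}_j)/2$. For $p\in P_j$, guess the sign whose set $S_j^\pm(p)$ is nearer to $\tilde\theta(p)$. A wrong guess implies an error of at least $\delta/2$. Integrate over $P_j$ and sum over $j$. □

Fix a smooth function $0\le\chi\le1$ that is supported in $(-1/2,1/2)^m$ and equals 1 on $[-1/4,1/4]^m$. For $0<\lambda\le1$, put
$$g_0(x)=-\tfrac\kappa2(\lambda x_1^2+x_2^2+\dots+x_\ell^2).$$
We parametrize prices by $p=\nabla g_0(x^0)$, with $x^0\in[0,1]^\ell$. After subtracting the cost, $g_0(x)$ becomes $g_0(x-x^0)$ plus a constant, which we omit. We refer to the resulting function, with all further terms of $g$ included, as the objective.

In each construction we first choose $\kappa\le1$ small and then $c_0$ small. Since the perturbations in any one surface have disjoint supports, this ensures (i).

**Proof of Theorem 3.1(a).** We take $\bar g=g_0$.

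*Case 1: $\beta\ge2$ and $q<2$.* Let $h^{\beta-2}\le\lambda\le1$ and $M=1$. Take $J\asymp h^{-m}$ disjoint cubes of side $h$ with centers $x^j$, and set
$$u_j^\pm(x)=\pm c_0h^{\beta-1}(x_1-x_1^j)\,\chi\{(x-x^j)/h\}.$$
The sum in (ii) is at most $2c_0^2nh^{2\beta}\le Cc_0^2J$, so (ii) holds.

Let $P_j$ correspond to $\|x^0-x^j\|_\infty\le h/8$. Then $Jv\asymp\lambda$. Comparing the objective at its maximizer $\theta$ and at $x^0$ gives
$$\tfrac\kappa2h^{\beta-2}\|\theta-x^0\|^2\le c_0h^\beta.$$
Hence $\|\theta-x^0\|<h/8$ for small $c_0$, and the perturbation is linear near $\theta$. Setting the gradient to zero gives
$$\theta=x^0\pm\frac{c_0h^{\beta-1}}{\kappa\lambda}\,\mathbf e_1.$$
Lemma A.2 yields the bound $c\lambda^{1-q}h^{q(\beta-1)}$. Take $\lambda=1$ for $q\le1$, and $\lambda=h^{\beta-2}$ for $q>1$.

In the other two cases put $A=c_0h_*^\beta$ and $w=(A/\kappa)^{1/2}$. The perturbations will be translates of $A\chi(\cdot/h_*)$ on disjoint cubes of side $h_*$, with $JM\asymp h_*^{-m}$ and $\log M\asymp\log n$. The implied constants will not depend on $c_0$. The sum in (ii) is then at most $nA^2=c_0^2h_*^{-m}\log n$, so (ii) holds for small $c_0$.

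*Case 2: $\beta<2$.* Here $w/h_*$ grows polynomially in $n$. Put $w_1=w$ if $q<2$, and $w_1=1/6$ if $q\ge2$. Let $\lambda=(w/w_1)^2$. In the coordinates $\zeta=(x_1/w_1,x_2/w,\dots,x_m/w)$,
$$g_0(x-x^0)=-\tfrac A2\|\zeta-\zeta^0\|^2.$$
Pack $\mathcal X$ with $J\asymp(w_1w^{m-1})^{-1}$ boxes that are cubes of side 6 in these coordinates, with centers $\zeta^j$. Define $P_j$ by $\|\zeta^0-\zeta^j\|\le1/4$, and $S_j^\pm$ by $\|\zeta-\zeta^j\mp\mathbf e_1/2\|\le1/4$. Place $M\asymp w_1w^{m-1}h_*^{-m}$ perturbations in each $S_j^\pm$.

For $p\in P_j$, the objective is at least $A/2$ at the center of the perturbation chosen in box $j$. It is nonpositive off the support of that perturbation, because $\|\zeta-\zeta^0\|\ge5$ on the perturbations of other boxes. So (iii) holds with $\delta=w_1/2$ and $Jv\asymp\lambda$. The resulting bound is $c\lambda w_1^q\asymp h_*^{\beta\min(q,2)/2}$.

*Case 3: $\beta\ge2$ and $q\ge2$.* For small $c_0$ we have $w\le h_*/6$. Let $\lambda=w^2$. Pack $\mathcal X$ with $J\asymp h_*^{1-m}$ columns $[0,1]\times Q_j$, where $Q_j$ is a cube of side $h_*$. Put $S_j^-=\{x_1\le1/3\}$ and $S_j^+=\{x_1\ge2/3\}$. Place $M=\lfloor1/(3h_*)\rfloor$ perturbations in each of the corresponding thirds of column $j$.

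Let $P_j$ correspond to those $x^0$ whose last $m-1$ coordinates are each within $h_*/4$ of the center of $Q_j$. Then $Jv\asymp\lambda$. By changing only the first coordinate of $x^0$, we reach a point where the objective is at least $A/2$. In other columns the objective is at most $A-\frac A2\{h_*/(4w)\}^2<0$, and off the perturbations it is nonpositive. So (iii) holds with $\delta=1/3$, and the bound is $c\lambda\asymp h_*^\beta$. □

**Proof of Theorem 3.2(a).** Write $x=(s,x',z)$, where $x'$ has $m-2$ coordinates. Put $\rho=h^{1-2/\beta}$, so that $t=\rho h$ and $\rho^\beta=h^{\beta-2}$. Let $h^\beta/t^2\le\lambda\le1$. For an offset $o\in[0,1)$, set
$$\bar g(x)=g_0(s,x')-\kappa\rho^\beta\sin^2\{\pi(s/\rho-z-o)\}.$$
The derivatives of order $j$ of the last term are $O(\kappa\rho^{\beta-j})$, so its Hölder norm is $O(\kappa)$.

*The perturbations.* Let the coordinates of $(x'_j,z_j)$ run through $\{h/2,3h/2,\dots\}\cap[0,1-h/2]$. Let $s_j=\rho(i+o+z_j)$, where $i$ runs through the integers in $[1,1/\rho-3]$. This gives $J\asymp h^{1-m}/\rho$ centers $x^j=(s_j,x_j',z_j)$. The open cubes of side $h$ around them are disjoint and lie in $\mathcal X$. Take $M=1$ and
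$$u_j^\pm(x)=\pm c_0h^{\beta-1}(z-z_j)\,\chi\{(x-x^j)/h\}.$$

If $o$ is uniformly distributed, a given design point lies in one of these cubes with probability at most $h/\rho$. We may therefore fix $o$ so that the cubes contain at most $nh/\rho$ design points. The sum in (ii) is then at most $2c_0^2nh^{2\beta+1}/\rho\le Cc_0^2J$, so (ii) holds.

*The peak.* Let $P_j$ correspond to $|s^0-s_j|\le t/16$ and $\|x'^0-x_j'\|_\infty\le h/8$. Distinct pairs $(i,z_j)$ give values of $s_j$ at least $t$ apart. Hence the $P_j$ are disjoint, and $Jv\asymp\lambda$.

The unperturbed objective vanishes at $(s^0,x'^0,z_j+(s^0-s_j)/\rho)$. Any maximizer $(s,x',z)$ of the perturbed objective therefore satisfies
$$\tfrac\kappa2\{\lambda(s-s^0)^2+\|x'-x'^0\|^2\}+4\kappa\rho^\beta\operatorname{dist}(s/\rho-z-o,\mathbb Z)^2\le c_0h^\beta.$$
For small $c_0$ this gives
$$|s-s_j|<t/8,\qquad\|x'-x_j'\|_\infty<h/4,\qquad\operatorname{dist}(s/\rho-z-o,\mathbb Z)<h/16.$$
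Since $s/\rho-z-o=i+(s-s_j)/\rho-(z-z_j)$, the number $z-z_j$ is within $h/4$ of an integer. That integer is 0, because $|z-z_j|\le1-h/2$.

The maximizer thus lies in the interior of the region where $u_j^\pm$ is linear. Differentiate in the direction $(\rho,0,1)$, along which the sine term is constant. We obtain
$$s=s^0\pm\frac{c_0h^\beta}{\kappa\lambda t}.\tag{A.5}$$
Lemma A.2 gives the bound $c\lambda^{1-q}(h^\beta/t)^q$. Take $\lambda=1$ for $q\le1$, and $\lambda=h^\beta/t^2$ for $q>1$. □

### A.4 Stability of Profiles

Local polynomial approximation of maximum functions goes back to Yomdin (see Yomdin and Comte, 2004). Applied directly, it uses $b^{-2}$ squares to reach accuracy $b^\beta$. We reduce the count to about $b^{-2+2/\beta}$ by an argument over many scales, modeled on the broad and narrow cases of Bourgain and Guth (2011).

A *piece* is a function $s\mapsto\max_{z\in I'}T(s,z)$ on $I$, where $I,I'$ are closed subintervals of $[0,1]$ and $T$ is a polynomial of degree at most $k$. In particular, polynomials in $s$ of degree at most $k$ are pieces. Below, intervals may be single points. We use three known facts.

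**[F1]** There is a number $D(k)$ such that the common domain of any two pieces splits into at most $D(k)$ intervals, on each of which their difference is monotone and has constant sign. This is uniform finiteness for semialgebraic families (van den Dries, 1998, Chapters 2 and 3).

**[F2]** Consider a sequence on $N$ symbols with no equal neighbors and no alternating two-symbol subsequence longer than a fixed bound. Its length is $O(N^{1+\gamma})$ for every $\gamma>0$ (Davenport and Schinzel, 1965).

**[F3]** The points of the unit square within distance $r\le1$ of the zero set of a nonzero polynomial of degree at most $k$ have area at most $C_kr$ (Wongkew, 1993).

Say that a function on $[0,1]$ has *complexity at most $N$* if $[0,1]$ splits into $N$ intervals, on each of which it agrees with a piece. Suppose the domains of $N$ pieces cover $[0,1]$. Then their upper envelope has complexity $O(N^{1+\gamma})$. To see this, list the maximal pieces from left to right, breaking ties by index. Fact [F1] bounds the alternations, and [F2] applies.

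**Lemma A.3** Let $m=2$, $\beta>2$ and $\gamma>0$. There are an integer $K\ge2$ and a constant $C$ with the following property. For every $f\in\mathcal H(\beta,L)$ with profile $F$, and every $b\in\{1,K^{-1},K^{-2},\dots\}$, there is a function $F_b$ of complexity at most $Cb^{-2+2/\beta-\gamma}$ with $\|F-F_b\|_\infty\le Cb^\beta$.

**Proof.** We use the closed squares of the grids of mesh $K^{-i}$. Each square has $K^2$ children in the next grid. By [F3], there is an integer $C_1\ge2k+1$, independent of $K$, such that a nonzero polynomial of degree at most $k$ has zeros in at most $C_1K$ children of any square. Choose $K$ with $\log_KC_1\le\gamma$. From now on, constants may depend on $K$.

Let
$$Z=\{(s,z):0<z<1,\ f(s,z)=F(s)\}.$$
On $Z$ we have $\partial_zf=0$. Call a square *broad* if more than $C_1K$ of its children meet $Z$.

*Step 1: On a broad square, $f$ hardly depends on $z$.* Let $Q=I\times I'$ be broad, with side $\tau$. Let $T$ be the Taylor polynomial of $\partial_zf$ of degree $k-1$ at its center. Then $|T|\le C\tau^{\beta-1}$ on $Z\cap Q$.

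For any set $\mathcal S$ of more than $C_1K$ children, and any polynomial $T$ of degree at most $k$,
$$\sup_Q|T|\le C\max_{Q'\in\mathcal S}\min_{Q'}|T|.$$
Indeed, rescale $Q$ to the unit square. The maximum on the right is continuous in $T$, and it is positive on the compact set $\sup_Q|T|=1$ by the choice of $C_1$. There are only finitely many sets $\mathcal S$.

It follows that $|\partial_zf|\le C\tau^{\beta-1}$ on $Q$, and so
$$|f(s,z)-f(s,\tilde z)|\le C\tau^\beta\qquad(s\in I,\ z,\tilde z\in I').\tag{A.6}$$

*Step 2: Broad squares above the same interval fall into boundedly many classes.* The set $Z\cap Q$ meets at least $2k+2$ of the $K$ columns of children. Select $k+1$ of these columns, no two adjacent. Put broad squares in the same class if they have the same $I$ and the same selected columns. There are at most $2^K$ classes above each $I$.

Let $z$ and $z'$ lie in the vertical sides of two squares of one class, possibly the same square. By (A.6), each selected column contains a value $s$ with
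$$f(s,z)\ge F(s)-C\tau^\beta\ge f(s,z')-C\tau^\beta.$$
It also contains a value for which this holds with $z$ and $z'$ exchanged. By continuity, $|f(s,z)-f(s,z')|\le C\tau^\beta$ somewhere in each selected column.

Fix $z'$, let $T_0$ be the Taylor polynomial of $f(\cdot,z')$ of degree $k$ at the center $s_I$ of $I$, and put $\psi_z=f(\cdot,z)-T_0$. Then $\psi_z=O(\tau^\beta)$ at $k+1$ points that are at least $\tau/K$ apart. The same holds for the Taylor polynomial of $\psi_z$. By Lagrange interpolation, the $j$th derivative of that polynomial is $O(\tau^{\beta-j})$ on $I$. Since $k\ge2$, Taylor's theorem gives
$$|\psi_z'|\le C\tau^{\beta-1},\qquad|\psi_z''|\le C\tau^{\beta-2}\quad\text{on }I,\tag{A.7}$$
uniformly over the heights $z$ of the class.

*Step 3: A whole class needs few pieces.* Suppose $\tau\ge b$. For $s\in I$, let $\Phi(s)$ be the maximum of $f(s,z)$ over all heights $z$ of the class. By (A.7), the function
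$$\Phi(s)-T_0(s)+C\tau^{\beta-2}(s-s_I)^2$$
is convex, with slopes $O(\tau^{\beta-1})$. Put $N=\lceil(\tau/b)^{\beta/2}\rceil$. Cut $I$ into at most $2N$ intervals, each of length at most $\tau/N$ and with slope increase at most $C\tau^{\beta-1}/N$ in its interior. The chords on these intervals have error at most $C\tau^\beta/N^2\le Cb^\beta$.

Thus $C(\tau/b)^{\beta/2}$ polynomial pieces approximate $\Phi$ to within $Cb^\beta$. This number does not depend on how many squares the class contains.

*Step 4: Counting.* Let $\rho$ be the smallest grid mesh that is at least $b^{1-2/\beta}$. Begin with all squares of side $\rho$. A square of side greater than $b$ is retained if it is broad. Otherwise it is replaced by those of its children that meet $Z$. Continue down to side $b$.

The number of squares that reach side $b$ is at most
$$\rho^{-2}(C_1K)^{\log_K(\rho/b)}\le\frac{b^{-\gamma}}{\rho b}.$$
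Add the at most $2/b$ squares of side $b$ along the edges $z=0$ and $z=1$. To each square of side $b$, assign the piece formed from the Taylor polynomial of $f$ on that square.

Group the retained broad squares into classes, and assign to each class the pieces from Step 3. Since $\beta>2$ and $\rho^{\beta/2}\le Cb^{\beta/2-1}$, their total number is at most
$$C\sum_{b<\tau\le\rho}\tau^{-1}(\tau/b)^{\beta/2}\le C\rho^{\beta/2-1}b^{-\beta/2}\le\frac C{\rho b},$$
where the sum runs over grid meshes.

Altogether we have at most $Cb^{-2+2/\beta-\gamma}$ pieces, each bounded above by $F+Cb^\beta$ on its domain. For every $s$, a maximizing point $(s,z)$ lies in one of our squares. Hence some piece is defined at $s$ and is at least $F(s)-Cb^\beta$ there. Let $F_b$ be the upper envelope of all the pieces. Its complexity is at most $Cb^{-(2-2/\beta+\gamma)(1+\gamma)}$. As $\gamma$ was arbitrary, the lemma follows. □

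**Proof of Theorem 3.3.** Write $\mathrm{Var}$ for total variation on $[0,1]$. If two functions have complexity at most $N$ and differ by at most $\eta$, then [F1] shows that their difference has variation at most $CN\eta$, jumps included.

We may assume that $\gamma<1/2$ and $\eta=\|f-g\|_\infty\le1$. Put $\beta'=\beta-2+2/\beta-\gamma>0$, and choose a grid mesh $b$ with $\eta^{1/\beta}\le b<K\eta^{1/\beta}$. Variation is lower semicontinuous under uniform convergence, so Lemma A.3 gives
$$\mathrm{Var}(F-F_b)\le\sum_{i\ge0}\mathrm{Var}(F_{b/K^{i+1}}-F_{b/K^i})\le C\sum_{i\ge0}(b/K^i)^{\beta'}\le Cb^{\beta'}.$$
The same bound holds for $G-G_b$. Since $\|F_b-G_b\|_\infty\le Cb^\beta$, it also holds for $F_b-G_b$. The profiles are Lipschitz, and therefore
$$\int_0^1|F'-G'|\,ds=\mathrm{Var}(F-G)\le C\eta^{\beta'/\beta}.$$
This implies (3.1).

For sharpness, use the surfaces from the proof of Theorem 3.2(a) with $m=2$ and $\lambda=1$. Let $f$ have all signs positive and $g$ all signs negative. Then $\|f-g\|_\infty\le Ch^\beta$, while (A.5) and Lemma 2.3 give $\int|F'-G'|\ge ch^{\beta-2+2/\beta}$. □

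**Proof of Theorem 3.2(b).** Here $\theta_g=\theta_G$, and likewise for $\hat g$ and its profile. Apply Lemma 2.3 and Theorem 3.3 on the event of Lemma A.1(b). The complement contributes $O(1/n)$ to the risk. This gives $R_1\le C_\gamma n^\gamma h^\beta/t$ for every $\gamma>0$.

For $q<1$, use Jensen's inequality. For $1<q\le2$, use Hölder's inequality $R_q\le R_1^{2-q}R_2^{q-1}$ together with (A.3), which holds for every $\ell$. □

### A.5 Proofs of the Corollaries

**Proof of Corollary 4.1.** (a) Let $\theta=\theta_g(p)$, and take $a=1/2$ in Lemma A.1(a). By the optimality of $\theta$,
$$\Delta_{\hat g}(p,\theta)\le u(\hat\theta)-u(\theta)\le\xi(\theta)h^{\beta-1}\|\hat\theta-\theta\|.$$
The probability of missing $\theta$ is therefore at most $C/c_\alpha^4$. Moreover $\operatorname{diam}\hat{\mathcal C}(p)\le2\omega_{\hat g}(p,c_\alpha h^{\beta-1})$, and Lemma 2.2 applies to $\hat g$.

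(b) Use Case 1 of the proof of Theorem 3.1(a) with $\lambda=1$, and fix all signs. Reversing sign $j$ changes the law of the data by
$$\mathrm{TV}_j\le\sigma^{-1}\Big\{\sum_iu_j^+(x_i)^2\Big\}^{1/2}$$
in total variation. The average of these distances is at most $Cc_0$, which is below $(1-2\alpha)/2$ for small $c_0$. For $p\in P_j$, an honest region contains both competing peaks with probability at least $1-2\alpha-\mathrm{TV}_j$. These peaks are $2c_0h^{\beta-1}/\kappa$ apart. Integrate over $P_j$ and sum, using $Jv\asymp1$. □

**Proof of Corollary 4.2.** Since $|G'|\le L$, any estimator may be truncated to $[-L,L]$. For the upper bound, use a regular grid of $\lfloor\sqrt n\rfloor^2$ points and the truncated derivative of the profile of $\hat g$, with $b=h_*$. Then apply Lemma A.1(b) and Theorem 3.3.

For the lower bound, let $\tilde G$ be an antiderivative of $\tilde D$. By Lemma 2.3, $R_1(\theta_{\tilde G},g)\le E_g\int|\tilde D-G'|$. Theorem 3.2(a) now gives the claim. □
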